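# Exact Learning Curves of Spectral Algorithms for General Kernels and Domains in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the generalization error of kernel gradient flow and other spectral algorithms, with its leading constant, for a general bounded kernel, a general input distribution and an arbitrary square-integrable target. The answer is given by two deterministic equations on the input space. It holds whenever a single fourth-moment ratio is small, and this condition cannot be dropped. We assume no eigenvalue decay, hypercontractivity or concentration of quadratic forms.

In general the learning curve is not a function of the eigenvalues and the target coefficients. We prove that it is one under concentration of measure. This gives the curve of gradient flow with the neural tangent kernel on non-symmetric data, for $n\asymp d^\gamma$ with every $\gamma>0$, from early stopping to interpolation. Finally, the minimax optimality of gradient flow under the uniform distribution on the sphere does not extend to other distributions: under a source condition $s\ge1$, it can lose a factor $n^{1/(s+2)}$.

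## 1 Introduction

A wide neural network trained by gradient descent behaves like kernel gradient flow for its neural tangent kernel (NTK; Jacot et al., 2018). Gradient flow and kernel ridge regression (KRR) are both *spectral algorithms*. For a fixed input dimension, their generalization error is well described by the eigenvalue decay of the kernel and a source condition on the target (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020; Li et al., 2024).

In large dimensions, where $n\asymp d^\gamma$, Zhang et al. (2024) found the order of the error of KRR for inner product kernels under the uniform distribution on the sphere. They discovered a new saturation effect and left two questions open. One concerns general kernels and domains. The other concerns algorithms such as gradient flow, which they conjectured to be minimax optimal in their setting. Both belong to one problem: *given a kernel, a distribution and a target, what is the error of a spectral algorithm at each stage of training?*

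The hard range begins when the regularization $\lambda$, or the inverse training time, reaches the order $1/n$. The empirical operator is then no longer close to the population operator. Individual observations begin to be memorized, and the multiple descent peaks appear. On the sphere this range is analyzed with spherical harmonics, but on a general domain the eigenfunctions are unknown. Our contributions are as follows.

- **A general learning curve (Theorem 1).** We give a non-asymptotic formula for the error of every smooth spectral algorithm. Its accuracy is governed by one ratio $\kappa(\lambda)$. This ratio is always small when $\lambda\gg1/n$. At $\lambda\asymp1/n$ it is small under any one of several weak conditions (Proposition 3).
- **Universality (Theorems 5 and 6).** Under concentration of measure, the formula reduces to the one for Gaussian features. For inner product kernels, including the NTK, this covers anisotropic data, integer $\gamma$ and all training times. Without such an assumption, no formula based on the spectrum can be correct.
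- **Suboptimality of gradient flow (Theorem 7).** Changing the law of one coordinate on the sphere makes optimally stopped gradient flow polynomially suboptimal, even for targets in the RKHS.

### 1.1 Related work

On the sphere, Ghorbani et al. (2021) and Xiao et al. (2022) determine the error of KRR up to an additive $o(1)$, and Ghosh et al. (2022) do so for stages of gradient flow. Lu et al. (2024) confirm the conjecture of Zhang et al. up to logarithms. Lu et al. (2026) find the order of the error of spectral algorithms along the whole regularization path. Beyond the sphere, they treat KRR for non-integer $\gamma$ under hypercontractivity. Zhou et al. (2026) obtain the order for KRR with product kernels when $\lambda\gg1/n$.

Exact formulas in terms of the spectrum were predicted by Bordelon et al. (2020), among others. For ridge regression, Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove them with multiplicative errors, assuming that quadratic forms in the features concentrate. Two-resolvent formulas for Gaussian features appear in Atanasov et al. (2025).

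The closest works on general filters are Cheng (2026), on dimension-free spectral laws and the risk of spectral filters, and Li et al. (2026), on risk equivalence with sequence models. We do not attempt a detailed comparison of hypotheses with these two papers. We claim no priority for the sequence model approximation in Proposition 4 or for the scalar formula (5). Theorem 1 covers problems for which both are false. For linear regression, Kim et al. (2026) show that principal component regression dominates monotone filters, and Theorem 7 is a separation of the same kind.

Self-consistent equations with input-dependent coefficients appear heuristically in Malzahn and Opper (2002), and rigorously for structured random matrices in El Karoui (2009) and Louart and Couillet (2018). We use the classical leave-one-out method (Bai and Silverstein, 2010) and a positivity argument familiar from Dyson equations (Ajanki et al., 2019). The reduction of filters to complex resolvents follows Li et al. (2024).

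## 2 Preliminaries

Let $(\mathcal X,\mu)$ be a probability space and $L^2=L^2(\mathcal X,\mu)$. We observe $n\ge6$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i=f(x_i)+\epsilon_i$. All objects may depend on $n$ and $d$.

**Assumption 1.** The kernel $k$ is measurable, its RKHS $\mathcal H$ is separable, and $k(x,x)\le1$.

**Assumption 2.** We have $f\in L^2$, $\mathbb E[\epsilon_i\mid x_i]=0$ and $\mathbb E[\epsilon_i^2\mid x_i]=\sigma^2$.

These assumptions hold throughout.

*Notations.* Write $k_x=k(x,\cdot)$. We complexify all spaces. The bracket $\langle\cdot,\cdot\rangle$ denotes the *bilinear* extension of the inner product, while norms are Hermitian. A bounded function also denotes the operator of multiplication by it.

### 2.1 Integral operator and interpolation space

Let $S:\mathcal H\to L^2$ be the inclusion, and put $L=SS^*$, $T=S^*S$ and $T_\lambda=T+\lambda$. Let $(\lambda_j,e_j)$ be the eigenpairs of $L$ with $\lambda_j>0$, so that $\sum_j\lambda_j\le1$. The space $[\mathcal H]^s$ consists of the functions $\sum_jf_je_j$ with finite squared norm $\sum_j\lambda_j^{-s}f_j^2$. Following Zhang et al. (2024), define

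$$\mathcal N_2(\lambda)=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\lambda}\Big)^2,\qquad \mathcal M_2(\lambda)=\|\lambda(L+\lambda)^{-1}f\|_{L^2}^2 .$$

We measure errors against $\mathcal B(\lambda)=\mathcal M_2(\lambda)+\sigma^2\mathcal N_2(\lambda)/n$.

### 2.2 Spectral algorithms

Let $K=(k(x_i,x_j)/n)_{i,j}$. A real function $g$, called the filter, defines an estimator and its error:

$$\hat f(x)=\frac1n\sum_ik(x,x_i)\,(g(K)y)_i,\qquad \mathcal E(g)=\mathbb E\|\hat f-f\|_{L^2}^2 .$$

Fix a scale $\lambda\in(0,1]$ and let $\mathbb D=\mathbb C\setminus(-\infty,0]$. We represent $g$ by a complex measure $\pi$ on $\mathbb D$ of total mass one:

$$g(t)=\int\frac{\pi(dz)}{t+z},\qquad \|\pi\|_q=\int\omega(z)^q\,|\pi|(dz),\qquad \omega(z)=\frac{|z|/\lambda+\lambda/|z|}{\cos(\frac12\arg z)} .\tag{1}$$

KRR has $\pi=\delta_\lambda$. Gradient flow at time $1/\lambda$ has $g(t)=(1-e^{-t/\lambda})/t$. By Laplace inversion, its measure is $\pi(dz)=e^{z/\lambda}dz/(2\pi i z)$ on the upward-oriented contour $\lambda+e^{\pm3\pi i/4}\mathbb R_+$.

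More generally, Lemma 14 provides $\pi$ whenever $1-tg(t)=vF(v)$ with $v=\lambda/(t+\lambda)$ and $F\in C^\infty[0,1]$. This includes iterated ridge and smooth spectral cut-offs. In all these examples $\|\pi\|_q$ is bounded independently of $\lambda$.

## 3 Main results

### 3.1 Generalization error in the general case

For $z\in\mathbb D$, let $\mathcal C_z=\{a+bz:a,b\ge0\}$. The first equation determines a bounded weight function $w_z:\mathcal X\to\mathcal C_z$:

$$w_z(x)=\frac1{1+k_z(x,x)/n},\qquad k_z(x,\tilde x)=\big\langle k_x,(z+S^*w_zS)^{-1}k_{\tilde x}\big\rangle .\tag{2}$$

Put $m_z(x)=f(x)-\int k_z(x,\tilde x)w_z(\tilde x)f(\tilde x)\,d\mu(\tilde x)$. For $z,z'\in\mathbb D$, the second equation is linear in $U\in L^1$:

$$U=m_zm_{z'}+\mathcal P(U+\sigma^2),\qquad \mathcal Pa(x)=\frac1n\int (k_zk_{z'})(x,\tilde x)\,(w_zw_{z'}a)(\tilde x)\,d\mu(\tilde x).\tag{3}$$

Set $\mathsf R(z,z')=\int U\,d\mu$. For real $z$, $w_z(x)$ is the fraction of the prediction error at $x$ that remains once $x$ joins the training set. The operator $\mathcal P$ describes how errors at training points spread to test points.

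Finally, define

$$\kappa(\lambda)=\frac1n\Big(1+\sup\Big\{\int h^4d\mu:\ \|h\|_{L^2}^2+\lambda\|h\|_{\mathcal H}^2\le1\Big\}\Big),\qquad \ell=1+\frac{\ln n}{n\lambda},$$

where $h$ is real. This is a Lyapunov ratio. Its smallness says that no function available to the algorithm carries its $L^2$ mass on a bounded number of sample points. The fourth moments may be almost as large as $n$.

**Theorem 1.** *Equations (2) and (3) have unique solutions. There are absolute constants $C,q$ such that, for every $\lambda\in(0,1]$ and every filter (1) with $\|\pi\|_q<\infty$,*

$$\Big|\mathcal E(g)-\iint\mathsf R(z,z')\,\pi(dz)\pi(dz')\Big|\le C\|\pi\|_q^2\,\ell^q\,\kappa(\lambda)^{1/4}\,\mathcal B(\lambda).\tag{4}$$

For $\lambda\gtrsim1/n$, the factor $\ell$ is at most logarithmic. Taking $\sigma=0$ or $f=0$ gives the bias and the variance separately.

**Remark 2 (Relative error).** Take $z=z'=\lambda$. Then $\ell^{-1}\le w_\lambda\le1$ and $\mathcal P$ has a nonnegative kernel, so $\mathsf R\ge\|m_\lambda\|_{L^2}^2+\sigma^2\int\mathcal P1$. The identity $(\lambda+Lw_\lambda)m_\lambda=\lambda f$ gives $\mathcal M_2\le4\|m_\lambda\|_{L^2}^2$. The inequality $S^*w_\lambda S\preceq T$ gives $\int\mathcal P1\ge\mathcal N_2/(n\ell^2)$.

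Hence $\mathsf R(\lambda,\lambda)\ge\mathcal B(\lambda)/(4\ell^2)$, and (4) is a purely multiplicative bound for KRR. The variance increases with $g^2$, and the gradient flow filter dominates the ridge filter. So (4) is also multiplicative for the variance of gradient flow, and for its total error when $\mathcal M_2=O(\sigma^2\mathcal N_2/n)$.

Call a distribution *$\eta$-concentrated* if every real function that is 1-Lipschitz for the distance $\|k_x-k_{\tilde x}\|_{\mathcal H}$ lies within $\eta$ of its mean with probability at least $1-n^{-8}$.

**Proposition 3.** *The following bounds hold.*

- *(a) Always, $n\kappa\le1+1/\lambda$.*
- *(b) If no eigenvalue lies in $(t_1,t_2)$, then $n\kappa\le1+8/t_2+8t_1/\lambda^2$.*
- *(c) If $\sum_j(\frac{\lambda_j}{\lambda_j+\lambda})^2e_j(x)^2\le N$ almost everywhere, then $n\kappa\le1+24\sqrt{N/\lambda}$.*
- *(d) If $\mu$ is a mixture of $\eta$-concentrated distributions with weights at least $p$, then $n\kappa\le1+2/p+2\eta^2/\lambda+n^{-8}\lambda^{-2}$.*

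Suppose $\lambda\gtrsim1/n$. Part (b) applies to any spectrum with a wide gap around $1/n$, whatever the eigenfunctions. This includes the product kernels of Zhou et al. (2026) for non-integer $\gamma$. Under Assumption 3 of Zhang et al. (2024), part (c) gives $\kappa\to0$ whenever $\mathcal N_2/n\to0$. Part (d) needs no gap and covers the peaks, where $\mathcal N_2\asymp n$.

For $\lambda\gg\ln n/n$, a simpler formula is available with a smaller error. We need it for Theorem 7.

**Proposition 4.** *Let $\mathsf S(g)=\|f-Lg(L)f\|_{L^2}^2+\frac{\sigma^2}n\sum_j\lambda_j^2g(\lambda_j)^2$. Then*

$$\big|\mathcal E(g)^{1/2}-\mathsf S(g)^{1/2}\big|\le C\|\pi\|_q\,\ell^q\,\big(\mathcal B(\lambda)/(n\lambda)\big)^{1/2}.$$

*The condition on $\kappa$ cannot be dropped.* Let $\mu$ be uniform on $n$ points, with $k(x,\tilde x)=\mathbf 1\{x=\tilde x\}$, $f=1$, $\sigma=0$ and $\lambda=1/n$. Then $\kappa\to1/4$. The error of KRR tends to $\mathbb E(1+Z)^{-2}=0.484\ldots$, where $Z$ is Poisson with mean one. In contrast, $w_\lambda=(\sqrt5-1)/2$ and $\mathsf R(\lambda,\lambda)=1/\sqrt5=0.447\ldots$

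*The spectrum does not determine the curve.* Take $f=0$ and a diagonal kernel on $N=2n^2$ points. In one problem, each point has mass $1/N$ and $k(x,x)=1/2$. In another, half of the points have mass $1/(2N)$ and $k(x,x)=1$, and the rest have mass $3/(2N)$ and $k(x,x)=1/3$.

All eigenvalues equal $1/(2N)$ in both problems. For fixed $t$, part (b) gives $\kappa(1/(tn))=O(1/n)$. Repeated samples are negligible, so the errors of gradient flow at time $tn$ are asymptotically $\sigma^2n/N$ times

$$(1-e^{-t/2})^2\qquad\text{and}\qquad\tfrac18(1-e^{-t})^2+\tfrac98(1-e^{-t/3})^2 .$$

Their ratio approaches $4/5$ for large $t$.

### 3.2 Applications to concentrated distributions

Let $\zeta=\zeta(z)$ be the unique solution with $z/\zeta\in\mathcal C_z$ of

$$\frac z\zeta+\frac1n\sum_j\frac{\lambda_j}{\lambda_j+\zeta}=1 .$$

With $\zeta'=\zeta(z')$, define

$$\mathsf R_0(z,z')=\frac{\zeta\zeta'\langle f,(L+\zeta)^{-1}(L+\zeta')^{-1}f\rangle+\sigma^2\rho}{1-\rho},\qquad \rho=\frac1n\sum_j\frac{\lambda_j^2}{(\lambda_j+\zeta)(\lambda_j+\zeta')}.\tag{5}$$

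For $z=z'=\lambda$, this is the familiar formula for ridge regression with Gaussian features.

**Theorem 5 (Universality).** *If $\mu$ is $\eta$-concentrated, then, with absolute constants $C,q$,*

$$\Big|\mathcal E(g)-\iint\mathsf R_0\,d\pi\,d\pi\Big|\le C\|\pi\|_q^2\,\ell^q\Big\{(\eta^{1/2}+n^{-1/4})\,\mathcal B(\lambda)+\frac{\|f\|_{L^4}^2+\sigma^2}{n^3}\Big\}.$$

### 3.3 Applications to inner product kernels and the neural tangent kernel

**Assumption 3.** On $\mathbb S^d$, $k(x,\tilde x)=\Phi(\langle x,\tilde x\rangle)$ for a fixed $\Phi(t)=\sum_ja_jt^j$ with $a_j\ge0$ and $\Phi(1)\le1$. The coefficients $a_0$, $a_1$ and infinitely many others are positive. For some $\alpha\in(0,1]$, $\Phi(1)-\Phi(t)\le C(1-t)^\alpha$.

This holds for the Gaussian kernel. It also holds, with $\alpha=1/2$, for the normalized two-layer ReLU NTK (Bietti and Mairal, 2019).

**Assumption 4.** The distribution $\mu$ on $\mathbb S^d$ has mean zero. For fixed $b,C>0$, every Euclidean 1-Lipschitz function $h$ satisfies $\mu(|h-\mathbb Eh|>td^{-b})\le Ce^{-t}$ for all $t>0$.

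This holds for every centered distribution with a polynomially small Poincaré constant (Gromov and Milman, 1983). It also holds for the direction of a Gaussian vector $N(0,\Sigma)$ when $\operatorname{tr}\Sigma/\|\Sigma\|$ is at least a positive power of $d$.

Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

**Theorem 6 (The whole learning curve).** *Suppose Assumptions 3 and 4 hold, $n\asymp d^\gamma$ for some $\gamma>0$, $\sigma>0$ is fixed, and $\|f\|_{L^4}=O(1)$. There are constants $c,c_0>0$ and events $E$, with $\mathbb P(E)\ge1-n^{-10}$ for large $d$, such that the following holds.*

*Let $g$ be the gradient flow or ridge filter with parameter $\lambda_0\in[0,1]$, where $\lambda_0=0$ means interpolation. Put $\lambda=\max(\lambda_0,c_0/n)$. Let $\pi$ be the measure from Lemma 14 for $g$ if $\lambda=\lambda_0$, and for $(1-\chi(t/\lambda))g(t)$ otherwise. Then, uniformly in $\lambda_0$,*

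$$\mathbb E\big[\mathbf 1_E\|\hat f-f\|_{L^2}^2\big]=\iint\mathsf R_0\,d\pi\,d\pi+O(d^{-c})\,\mathcal B(\lambda).$$

For example, suppose that $\|f\|_{\mathcal H}=O(1)$, so that $\mathcal M_2=O(\lambda)$. By Remark 2, Theorem 6 gives the error of gradient flow up to a factor $1+o(1)$ whenever $\lambda\le d^{c/2}/n$. Proposition 4 does so for larger $\lambda$, provided $\mathcal N_2(\lambda)\to\infty$.

**Theorem 7 (Suboptimality of gradient flow).** *Suppose Assumption 3 holds. Fix $s\ge1$ and $R,\sigma>0$, and let $n\asymp d^s$. There are distributions on $\mathbb S^d$ for which both gradient flow and KRR satisfy*

$$\inf_{0<\lambda\le1}\ \sup_{\|f\|_{[\mathcal H]^s}\le R}\mathcal E(g)=\Omega\big(n^{-1+1/(s+2)}\big),$$

*whereas the smooth cut-off $g(t)=(1-\chi(t/\lambda))/t$, with a suitable $\lambda$, has worst-case error $O(1/n)$.*

The cause is not limited qualification. Gradient flow begins to fit noise in many small eigendirections before it has learned one larger direction.

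## 4 Conclusion and discussion

Equations (2) and (3) describe the learning curve of a spectral algorithm for general kernels and domains. Under strong regularization the weights are close to one, which gives the sequence model. Under concentration of measure they are nearly constant, which gives the Gaussian formula. Otherwise different parts of the input space are memorized at different speeds.

The results have three limitations. They concern the expected error, since for an arbitrary $L^2$ target the error need not concentrate. The exponents $1/4$ and $q$ are not optimized. Finally, reaching $\lambda$ polynomially smaller than $1/n$ requires a lower bound on the kernel matrix, as in Theorem 6. Interpolation in fixed dimension is therefore not covered.

## Appendix A. Proof of Theorem 1

We first prove stability of the deterministic equations. We then show that the random leave-one-out weights are close to $w_z$, derive (3) for the bias, and obtain the variance from the bias by duality.

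### A.1 Bias-variance decomposition

Fix $z,z'\in\mathbb D$. We omit the subscript $z$, and a prime marks an object built with $z'$. In Appendices A, B and D, the notations $a\lesssim b$ and $a=O(b)$ mean

$$|a|\le C\big(\ell\,\omega(z)\omega(z')\big)^C\,b$$

for an absolute constant $C$. Put $\theta=\arg z$ and $c=\cos(\theta/2)$. In this notation $|z|\asymp\lambda$, $c\gtrsim1$, $1/\lambda\lesssim n$ and $1/n\le\kappa\lesssim1$.

For an operator $D$ on $\mathcal H$, write

$$\|D\|_*=\|T_\lambda^{1/2}DT_\lambda^{1/2}\|,\qquad D[x,\tilde x]=\tfrac1n\langle k_x,Dk_{\tilde x}\rangle .$$

Note that $\|SDS^*\|\le\|D\|_*$. Since $\|T_\lambda^{-1/2}k_x\|^2\le1/\lambda\lesssim n$, we have $|D[x,\tilde x]|\lesssim\|D\|_*$ and $\|T_\lambda^{1/2}D[x,\cdot]\|_{\mathcal H}\lesssim\|D\|_*/\sqrt n$. By the definition of $\kappa$,

$$\sup_x\int|D[x,\tilde x]|^2d\mu(\tilde x)\lesssim\frac{\|D\|_*^2}n,\qquad \sup_x\int|D[x,\tilde x]|^4d\mu(\tilde x)\lesssim\frac{\kappa\|D\|_*^4}n.\tag{6}$$

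The same bounds hold with the variables exchanged.

Give $\mathbb C^n$ the norm $\|v\|_n^2=\frac1n\sum|v_i|^2$. Let $h[X]=(h(x_i))_i$, and let $Ah=h[X]$ for $h\in\mathcal H$, so that $K=AA^*$. Put

$$\hat f_z=A^*(K+z)^{-1}y,\qquad u=f-A^*(K+z)^{-1}f[X],\qquad \nu=A^*(K+z)^{-1}\epsilon .$$

Since the noise is centered,

$$\mathbb E\int(\hat f_z-f)(\hat f_{z'}-f)\,d\mu=\mathbb E\int uu'\,d\mu+\mathbb E\int\nu\nu'\,d\mu .\tag{7}$$

### A.2 The deterministic equations

Call a measurable function $\tau:\mathcal X\to\mathcal C_{\bar z}$ *admissible* if $|\tau|\le1/(nc|z|)$. Associate with it

$$w=(1+\tau)^{-1},\qquad G=(z+S^*wS)^{-1},\qquad\Psi(\tau)(x)=G[x,x].$$

Every $\xi\in\mathcal C_z$ satisfies $\operatorname{Re}(e^{-i\theta/2}\xi)\ge c|\xi|$. Hence $w\in\mathcal C_z$ and $1\lesssim|w|\le1/c$. Moreover,

$$\operatorname{Re}\,e^{-i\theta/2}\langle\bar h,(z+S^*wS)h\rangle\ge c\Big(|z|\|h\|_{\mathcal H}^2+\int|w||h|^2d\mu\Big).$$

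So $G$ exists, $\|G\|\le1/(c|z|)$ and $\|G\|_*\lesssim1$. The kernel $G[\cdot,\cdot]$ is symmetric. Taking $h=Gk_x$ gives

$$n\,G[x,x]=\bar z\|h\|_{\mathcal H}^2+\int\bar w|h|^2d\mu .\tag{8}$$

Thus $\Psi(\tau)$ is admissible. This last conclusion uses only that $w$ is bounded and $\mathcal C_z$-valued, so (2) is equivalent to $\tau=\Psi(\tau)$.

**Lemma 8.** *The map $\Psi$ has a unique fixed point $\tau$. Every admissible $\tau^\circ$ satisfies*

$$\|\tau^\circ-\tau\|_\infty\lesssim\|\tau^\circ-\Psi(\tau^\circ)\|_\infty .$$

*The operators $\mathcal P$ and $(1-\mathcal P)^{-1}$ have norm $\lesssim1$ on every $L^p$, $1\le p\le\infty$.*

*Proof.* Consider the operators $S^*wS$ with $w\in\mathcal C_z$ and $|w|\le1/c$. They form a convex set. It is norm compact, because these functions $w$ form a weak-$*$ compact set and $S$ is compact. Send $M$ in this set to $S^*wS$ with $w(x)=(1+(z+M)^{-1}[x,x])^{-1}$. This is a continuous self-map, so Schauder's theorem gives a fixed point.

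Next let $\tau$ be any admissible function with $\|\tau-\Psi(\tau)\|_\infty\le c/2$. Put $v=c^{-1}\operatorname{Re}(e^{i\theta/2}(1+\tau))$, so that $1\le v\lesssim1$. Multiply (8) by $e^{i\theta/2}$, take real parts, and use $\bar w=|w|^2(1+\tau)$. This gives

$$n\int|G[x,\tilde x]w(\tilde x)|^2v(\tilde x)\,d\mu(\tilde x)\le v(x)-\tfrac12 .$$

Take two such functions $\tau,\tau'$, for $z$ and $z'$. Let $\mathcal K$ be the integral operator with symmetric kernel $nG[x,\tilde x]G'[x,\tilde x]$, and let $\mathcal P=\mathcal Kww'$. At the fixed points this is the operator in (3). By Cauchy–Schwarz,

$$|a|\le\sqrt{vv'}\quad\Longrightarrow\quad|\mathcal Pa|\le\Big(1-\frac1{2\max(\|v\|_\infty,\|v'\|_\infty)}\Big)\sqrt{vv'} .$$

Hence $\sum_{j\ge0}\|\mathcal P^j\|_{\infty\to\infty}\lesssim1$. The transpose of $\mathcal P$ is $(ww')\mathcal P(ww')^{-1}$. So the same bound holds on $L^1$, and by interpolation on $L^p$.

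Finally, take $z'=z$, a fixed point $\tau$, and $\tau'=\tau^\circ$. The resolvent identity and $w-w^\circ=ww^\circ(\tau^\circ-\tau)$ give

$$(1-\mathcal P)(\tau^\circ-\tau)=\tau^\circ-\Psi(\tau^\circ).$$

This proves the stability bound when the right side is at most $c/2$. Otherwise the bound is trivial. Uniqueness follows. ∎

Uniqueness and compactness also show that the solution is continuous in $z$. From now on, $\tau$, $w$ and $G$ refer to the fixed point.

### A.3 Leave-one-out weights

For an index set $I$ with $|I|\le2$, define

$$\hat T^I=\frac1n\sum_{j\notin I}k_{x_j}\otimes k_{x_j},\qquad R^I=(\hat T^I+z)^{-1},\qquad u^I=f-\frac1nR^I\sum_{j\notin I}f(x_j)k_{x_j}.$$

We drop $I$ when it is empty. The function $R^I[x,x]$ is admissible, and $|R^I[x,\tilde x]|\lesssim1$. Let $j\notin I$, $J=I\cup\{j\}$ and $\hat w=(1+R^J[x_j,x_j])^{-1}$, so that $|\hat w|\asymp1$. The Sherman–Morrison formula gives

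$$R^I=R^J-\frac{\hat w}nR^Jk_{x_j}\otimes R^Jk_{x_j},\qquad u^I=u^J-\hat w\,u^J(x_j)\,R^J[\cdot,x_j].\tag{9}$$

Let $\Omega\ge1$ be the smallest number such that $\Omega^{-1}T_\lambda\preceq\hat T^I+\lambda\preceq\Omega T_\lambda$ for all $|I|\le2$. Then $\|R^I\|_*\lesssim\Omega$. Put $W_h=\|h\|_{L^2}^2+\|h[X]\|_n^2$. For each fixed $p$, Lemma 13 gives

$$\mathbb E[\Omega^p\mid x_j]\lesssim1,\qquad\text{and}\qquad \mathbb E[\Omega^pZ]\lesssim\mathbb EZ+\frac{\|h\|_{L^2}^2}n\quad\text{if }0\le Z\lesssim\Omega^pW_h .\tag{10}$$

Let $h_\lambda=\lambda(L+\lambda)^{-1}f$ and $W=W_{h_\lambda}$, so that $\mathbb E[\Omega^pW]\lesssim\mathcal M_2$. Since $f=h_\lambda+\lambda^{-1}S^*h_\lambda$,

$$u^I=h_\lambda+\frac z\lambda R^IS^*h_\lambda-\frac1nR^I\sum_{j\notin I}h_\lambda(x_j)k_{x_j},\qquad m=h_\lambda+GS^*\Big(\frac z\lambda-w\Big)h_\lambda .$$

Together with (6) and (9), these identities yield

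$$\|u^I\|_{L^2}^2+\|u[X]\|_n^2\lesssim\Omega^2W,\qquad\|m\|_{L^2}^2\lesssim\mathcal M_2,\qquad\mathbb E\|u-u^i\|_{L^2}^2\lesssim\mathcal M_2/n .\tag{11}$$

Write $\hat\tau(x)=R^1[x,x]$, $\tau^\circ=\mathbb E\hat\tau$ and $\hat w_1=(1+\hat\tau(x_1))^{-1}$.

**Lemma 9.** *We have $\sup_x\mathbb E|\hat\tau(x)-\tau^\circ(x)|^2\lesssim\kappa$ and $\|\tau^\circ-\tau\|_\infty\lesssim\sqrt\kappa$.*

*Proof.* By the Efron–Stein inequality, (9) and (6), the variance is $\lesssim n\,\mathbb E|R^{12}[x,x_2]|^4\lesssim\kappa$.

The function $\tau^\circ$ is admissible. Let $w^\circ$ and $G^\circ$ be associated with it. We have $R-G^\circ=G^\circ(S^*w^\circ S-\hat T)R$. Exchangeability, (9) and independence give

$$\mathbb E[\hat TR]=\mathbb E[\hat w_1(k_{x_1}\otimes k_{x_1})R^1],\qquad S^*w^\circ S\,\mathbb ER^1=\mathbb E[w^\circ(x_1)(k_{x_1}\otimes k_{x_1})R^1].$$

Therefore

$$\mathbb ER^1-G^\circ=zG^\circ\,\mathbb E(R^1-R)+G^\circ\,\mathbb E\big[(w^\circ(x_1)-\hat w_1)(k_{x_1}\otimes k_{x_1})R^1\big].$$

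Evaluating the kernels at $(x,x)$ shows that $\tau^\circ(x)-\Psi(\tau^\circ)(x)$ equals

$$\mathbb E\big[\hat w_1\,(zG^\circ R^1)[x,x_1]\,R^1[x_1,x]\big]+n\,\mathbb E\big[(w^\circ(x_1)-\hat w_1)\,G^\circ[x,x_1]\,R^1[x_1,x]\big].$$

Since $\|zG^\circ R^1\|_*\lesssim\|R^1\|_*$, the first term is $O(1/n)$ by (6). By Cauchy–Schwarz and the variance bound, the second is $\lesssim n\sqrt{\kappa/n}\sqrt{1/n}=\sqrt\kappa$. Now apply Lemma 8. ∎

The next lemma replaces the random weight by $w$ inside the residual. Hölder's inequality is not available for this, because $f$ has only two moments.

**Lemma 10.** *Let $r_i=u(x_i)$ and $b_i=w(x_i)u^i(x_i)$. Then $\mathbb E|r_1-b_1|^2\lesssim\sqrt\kappa\,\mathcal M_2$.*

*Proof.* By (9), $r_1=\hat w_1u^1(x_1)$. Put $V=\hat\tau-\tau^\circ$, so that $|V|\lesssim1$. By Lemma 9 and (11), it suffices to prove that

$$\mathbb E\int|V|^2|u^1|^2d\mu\lesssim\sqrt\kappa\,\mathcal M_2 .$$

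Fix $x$ and let $\mathcal F_j=\sigma(x_2,\dots,x_j)$. Write $V(x)=\sum_{j\ge2}D_j(x,x_j)$ as a sum of martingale differences, where the function $D_j(\cdot,\cdot)$ is $\mathcal F_{j-1}$-measurable. Let $Z=\overline{V(x)}\,|u^1(x)|^2$. Let $Z^j$ be the same expression with $R^{1j},u^{1j}$ in place of $R^1,u^1$. Since $Z^j$ does not involve $x_j$,

$$\mathbb E|V(x)|^2|u^1(x)|^2=\sum_{j\ge2}\mathbb E\big[D_j(x,x_j)(Z-Z^j)\big].$$

Put $Y(x,\tilde x)=|R^{1j}[x,\tilde x]|\lesssim1$. By (9),

$$|Z-Z^j|\lesssim Y(x,x_j)\big(|u^{1j}(x)|^2+|u^{1j}(x_j)|^2\big).$$

Also by (9),

$$|D_j(x,\tilde x)|\lesssim a(x,\tilde x)+\int a(x,\cdot)\,d\mu,\qquad a(x,\tilde x)=\mathbb E[Y(x,\tilde x)^2\mid\mathcal F_{j-1}].$$

Let $\Omega_j=\mathbb E[\Omega^4\mid\mathcal F_{j-1}]^{1/2}$. By (6) and $\kappa\ge1/n$, the $L^2$ norm of $D_j$ in either variable is $\lesssim\Omega_j\sqrt{\kappa/n}$, uniformly in the other variable. That of $Y$ is $\lesssim\|R^{1j}\|_*/\sqrt n$.

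Now integrate over $x$ and $x_j$. For each of the two terms in the bound on $Z-Z^j$, first integrate the variable that does not appear in $u^{1j}$. The $j$-th summand then contributes

$$\lesssim\frac{\sqrt\kappa}n\,\mathbb E\big[\Omega_j\|R^{1j}\|_*\|u^{1j}\|_{L^2}^2\big]\lesssim\frac{\sqrt\kappa}n\,\mathbb E[\Omega_j\Omega^3W].$$

By (10) and independence, $\mathbb E[\Omega_j^2+\Omega^6\mid x_i]\lesssim1$ for every $i$. Hence the last expectation is $\lesssim\mathcal M_2$. Summing over $j$ proves the lemma. ∎

### A.4 Bias term

**Theorem 11.** *The function $\hat U=\mathbb E[uu']$ satisfies $\|\hat U-(1-\mathcal P)^{-1}(mm')\|_{L^1}\lesssim\kappa^{1/4}\mathcal M_2$.*

*Proof.* **Step 1: linearization.** The noiseless estimator $f-u\in\mathcal H$ satisfies $z(f-u)=A^*r$. Add $S^*w(f-u)$ to both sides and apply $G$. This gives $u=m-G(A^*r-S^*wu)$. Thus

$$u=m-\frac1n\sum_i\xi_i+e,\qquad\xi_i=G(b_ik_{x_i}-S^*wu^i),$$

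where

$$e=GA^*(b-r)+GS^*w\Big(u-\frac1n\sum_iu^i\Big).$$

Each $\xi_i$ has mean zero given the other inputs. We have $\|SGA^*\|^2\lesssim\Omega$ and $\|r-b\|_n^2\lesssim\|r\|_n^2\lesssim\Omega^2W$. So Lemma 10, (10) and (11) give $\mathbb E\|e\|_{L^2}^2\lesssim\sqrt\kappa\mathcal M_2$. For every deterministic function $a$ with $|a|\le1$, it follows that

$$\int a\hat U=\int amm'+\frac1n\mathbb E\int a\xi_1\xi_1'+\frac{n-1}n\mathbb E\int a\xi_1\xi_2'+O(\kappa^{1/4}\mathcal M_2).$$

**Step 2: the diagonal term.** Integrating over $x_1$ gives

$$\tfrac1n\mathbb E[\xi_1\xi_1']=\mathcal P\,\mathbb E[u^1u'^1]-\tfrac1n\mathbb E\big[(GS^*wu^1)(G'S^*w'u'^1)\big].$$

By (11), this equals $\mathcal P\hat U+O(\mathcal M_2/\sqrt n)$ in $L^1$.

**Step 3: the off-diagonal term.** Define $\tilde\xi_1$ and $\tilde\xi_2'$ as $\xi_1$ and $\xi_2'$, with $u^{12}$ and $u'^{12}$ in place of $u^1$ and $u'^2$. The variable $\tilde\xi_1$ is centered in $x_1$ and does not involve $x_2$. The reverse holds for $\tilde\xi_2'$. Hence

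$$\mathbb E\int a\xi_1\xi_2'=\mathbb E\int a(\xi_1-\tilde\xi_1)(\xi_2'-\tilde\xi_2').$$

By (9), for a scalar $\beta$ with $|\beta|\lesssim|u^{12}(x_2)|$,

$$\xi_1-\tilde\xi_1=\beta\,w(x_1)R^{12}[x_1,x_2]\,Gk_{x_1}-\beta\,GS^*wR^{12}[\cdot,x_2].$$

We have $\|Gk_{x_1}\|_{L^2}^2\lesssim n$. So by (6) and (11), the two terms have mean squared $L^2$ norms $O(\mathcal M_2)$ and $O(\mathcal M_2/n)$. The same holds for $\xi_2'-\tilde\xi_2'$. Up to $O(\mathcal M_2/\sqrt n)$, only the product of the two first terms remains.

Let $D=GS^*aSG'$, so that $\|D\|_*\lesssim1$ and $\int a(Gk_{x_1})(G'k_{x_2})\,d\mu=nD[x_1,x_2]$. The remaining product is

$$\lesssim n\,\mathbb E\Big[\big(|u^{12}(x_2)|^2+|u'^{12}(x_1)|^2\big)\,\big|D[x_1,x_2]\,R^{12}[x_1,x_2]\,R'^{12}[x_1,x_2]\big|\Big].$$

Apply (6) and Hölder's inequality with exponents $(2,4,4)$. The triple product integrates, in either variable, to $O(\|R^{12}\|_*\|R'^{12}\|_*\sqrt\kappa/n)$. So the off-diagonal term is $O(\sqrt\kappa\mathcal M_2)$.

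Taking the supremum over $a$ gives $\|\hat U-mm'-\mathcal P\hat U\|_{L^1}\lesssim\kappa^{1/4}\mathcal M_2$. Lemma 8 completes the proof. ∎

### A.5 Variance term

**Theorem 12.** *We have $\mathbb E\int\nu\nu'\,d\mu=\sigma^2\int(1-\mathcal P)^{-1}\mathcal P1\,d\mu+O(\kappa^{1/4}\sigma^2\mathcal N_2/n)$.*

*Proof.* Let a superscript $(j)$ refer to the noiseless problem with target $S^*e_j=\lambda_je_j$. Then

$$r^{(j)}=z(K+z)^{-1}AS^*e_j,\qquad m^{(j)}=zGS^*e_j,\qquad\sum_j\mathcal M_2^{(j)}=\lambda^2\mathcal N_2 .$$

Expand $\nu$ and $\nu'$ in the basis $(e_j)$ and average over the noise. This gives

$$\mathbb E\int\nu\nu'\,d\mu=\frac{\sigma^2}{nzz'}\sum_j\mathbb E\big[r_1^{(j)}r_1'^{(j)}\big].$$

By Lemma 10, (11) and Theorem 11,

$$\mathbb E\big[r_1^{(j)}r_1'^{(j)}\big]=\int ww'(1-\mathcal P)^{-1}\big(m^{(j)}m'^{(j)}\big)\,d\mu+O\big(\kappa^{1/4}\mathcal M_2^{(j)}\big).$$

Parseval's identity gives $\sum_jm^{(j)}m'^{(j)}=nzz'\,\mathcal K1$, and the series converges in $L^1$ by (11). The main term is therefore $\sigma^2\sum_{p\ge1}\int(ww'\mathcal K)^p1\,d\mu$. By transposition, this equals $\sigma^2\sum_{p\ge1}\int\mathcal P^p1\,d\mu$. ∎

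Summing (11) over these targets also gives $\|SGS^*\|_{\mathrm{HS}}^2\lesssim\mathcal N_2$. Hence $\|\mathcal P1\|_{L^1}\lesssim\mathcal N_2/n$ and $\|U\|_{L^1}\lesssim\mathcal B(\lambda)$.

### A.6 Final proof of Theorem 1

Existence and uniqueness follow from Lemma 8. By Theorems 11 and 12, the left side of (7) equals $\mathsf R(z,z')+O(\kappa^{1/4}\mathcal B)$.

Since $\pi$ has mass one, $\hat f-f=\int(\hat f_z-f)\,\pi(dz)$, and this function is real. Integrating (7) against $\pi\otimes\pi$ proves (4). Fubini's theorem applies because the case $z'=\bar z$ gives $\mathbb E\|\hat f_z-f\|_{L^2}^2\lesssim\mathcal B$. ∎

## Appendix B. Proofs of the applications

### B.1 Proof of Proposition 3

Let $\|h\|_{L^2}^2+\lambda\|h\|_{\mathcal H}^2\le1$. We use $\int h^4\le\|h\|_\infty^2\|h\|_{L^2}^2$ and $\|h\|_\infty\le\|h\|_{\mathcal H}$, which give (a) directly.

For (b), split $h=h_0+h_1$ into its spectral parts above and at most $t_1$. Then $\|h_0\|_\infty^2\le1/t_2$, $\|h_1\|_\infty^2\le1/\lambda$ and $\|h_1\|_{L^2}^2\le t_1/\lambda$. Now use $h^4\le8h_0^4+8h_1^4$.

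For (c), put $\varepsilon=\sqrt{\lambda N}$. If $\varepsilon>1$, use (a). Otherwise split at $t_1=\varepsilon\lambda$. By Cauchy–Schwarz,

$$h_0(x)^2\le\sum_{\lambda_j>\varepsilon\lambda}\frac{\lambda_j}{\lambda_j+\lambda}e_j(x)^2\le\frac{2N}\varepsilon .$$

Hence $\int h^4\le8(2N/\varepsilon+\varepsilon/\lambda)=24\sqrt{N/\lambda}$.

For (d), the mean of $h$ on each component is at most $p^{-1/2}$ in absolute value, and $h$ is $\lambda^{-1/2}$-Lipschitz. So $h^2\le2/p+2\eta^2/\lambda$ outside a set of measure at most $n^{-8}$. On that set, $h^4\le\lambda^{-2}$. ∎

### B.2 Proof of Proposition 4

Put $h_z=z(L+z)^{-1}f$ and $\xi=A^*h_z[X]-S^*h_z$. Then $u=h_z-R\xi$. Since $\xi$ is a centered i.i.d. average,

$$\mathbb E\|T_\lambda^{-1/2}\xi\|_{\mathcal H}^2\le\frac{\|h_z\|_{L^2}^2}{n\lambda}\lesssim\frac{\mathcal M_2}{n\lambda}.$$

Also $\|T_\lambda^{-1/2}\xi\|_{\mathcal H}^2\lesssim\Omega W_{h_z}$. Thus (10) gives

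$$\mathbb E\|u-h_z\|_{L^2}^2+\mathbb E\|(u-h_z)[X]\|_n^2\lesssim\mathcal M_2/(n\lambda).$$

Integrate against $\pi$ using Minkowski's inequality. The first term proves the claim for the bias.

The variance equals $\frac{\sigma^2}n\sum_j\mathbb E\|g(K)\lambda_je_j[X]\|_n^2$. Apply the second term to the targets $\lambda_je_j$, divide by $|z|^2$, sum over $j$, and integrate as before. This gives

$$\sum_j\mathbb E\big\|g(K)\lambda_je_j[X]-g(\lambda_j)\lambda_je_j[X]\big\|_n^2\le C\|\pi\|_q^2\ell^{2q}\frac{\mathcal N_2}{n\lambda}.$$

The triangle inequality completes the proof. ∎

### B.3 Proof of Theorem 5

**Step 1: the scalar equation.** Consider the kernel $\sum_j\lambda_jx^{(j)}\tilde x^{(j)}$ on sequences of independent uniform signs. By uniqueness, its solution of (2) is invariant under sign changes. So it is a constant $w_0$, and (2) becomes the equation for $\zeta=z/w_0$. In this problem $\mathcal P1=\rho$, so Lemma 8 gives $|1-\rho|\gtrsim1$.

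Return to the original problem. Put $G_0=(z+w_0T)^{-1}$, $m_0=\zeta(L+\zeta)^{-1}f$ and $\delta=\eta+1/n$. We may assume $\eta\le2$, since the kernel distance is at most 2.

**Step 2: the weights are nearly constant.** A function $x\mapsto D[x,x]$ is $(2\|D\|/n)$-Lipschitz. Let $\tau^\circ(x)=G_0[x,x]$, which is admissible and has mean $1/w_0-1$. By concentration, $|w^\circ-w_0|\lesssim\eta$ outside a set of measure at most $2n^{-8}$.

If $\|T_\lambda^{1/2}h\|_{\mathcal H}\le1$, then $|h|^2\lesssim n$. Hence $\|(w^\circ-w_0)ST_\lambda^{-1/2}\|\lesssim\delta$. It follows that $\|G^\circ-G_0\|_*\lesssim\delta$, and so $\|\Psi(\tau^\circ)-\tau^\circ\|_\infty\lesssim\delta$. Lemma 8 now gives

$$\|w-w^\circ\|_\infty\lesssim\delta,\qquad\|(w-w_0)ST_\lambda^{-1/2}\|\lesssim\delta .$$

We have the identities

$$m-m_0=SGS^*(w_0-w)m_0,\qquad S(G-G_0)S^*=SG_0S^*(w_0-w)SGS^* .$$

They show that $\|m-m_0\|_{L^2}\lesssim\delta\sqrt{\mathcal M_2}$ and $\|S(G-G_0)S^*\|_{\mathrm{HS}}\lesssim\delta\sqrt{\mathcal N_2}$.

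**Step 3: integrating (3).** Let $p(x)=(ww')(x)\,(GTG')[x,x]$, so that $|p|\lesssim1$. Integrating (3) gives

$$\int U=\int mm'+\int p\,(U+\sigma^2).$$

The function $(GTG')[x,x]$ is $O(1)$-Lipschitz and has $L^1$ norm $O(\mathcal N_2/n)$. Its mean is $\operatorname{tr}(SGS^*SG'S^*)/n$. By Step 2,

$$\int p=\rho+O(\delta\mathcal N_2/n+n^{-8}).$$

Moreover, $|p-\rho|\lesssim\delta$ outside a set $B$ of measure $O(n^{-8})$.

Since $\|m-f\|_\infty\lesssim\sqrt n\|f\|_{L^2}$, Lemma 8 gives $\|U\|_{L^2}\lesssim n\|f\|_{L^4}^2+\sigma^2$. Hence $\int_B|U|\lesssim n^{-3}(\|f\|_{L^4}^2+\sigma^2)$. Using $\|U\|_{L^1}\lesssim\mathcal B$, we obtain

$$(1-\rho)\mathsf R=\int m_0m_0'+\sigma^2\rho+O\big(\delta\mathcal B+n^{-3}(\|f\|_{L^4}^2+\sigma^2)\big).$$

Proposition 3(d) gives $\kappa\lesssim\eta^2+1/n$. Theorem 1 completes the proof. ∎

### B.4 Proof of Theorem 6

In this proof, constants may depend on the fixed parameters of the theorem.

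By Assumption 3, a function $h$ that is 1-Lipschitz for the kernel distance is $\alpha$-Hölder for the Euclidean distance. The function $\inf_{\tilde x}\{h(\tilde x)+C\varepsilon^{\alpha-1}\|x-\tilde x\|\}$ is $C\varepsilon^{\alpha-1}$-Lipschitz and lies within $C\varepsilon^\alpha$ of $h$. Take $\varepsilon=d^{-b}\ln n$. Assumption 4 then shows that $\mu$ is $\eta$-concentrated with $\eta\le C(d^{-b}\ln n)^\alpha$.

Choose $j_0$ with $a_{j_0}>0$ and $bj_0>\gamma$, and put $c_0=a_{j_0}/2$. Let

$$E=\Big\{\max_{i\ne j}|\langle x_i,x_j\rangle|\le Cd^{-b}\ln n\Big\}.$$

For large $C$, Assumption 4 gives $\mathbb P(E^c\mid x_i)\le n^{-10}$ for every $i$. On $E$, the Schur product theorem and Gershgorin's theorem give, for large $d$,

$$nK\succeq a_{j_0}\big(\langle x_i,x_j\rangle^{j_0}\big)_{i,j}\succeq c_0 .$$

So on $E$, the filter represented by $\pi$ yields the same estimator as $g$. For this filter, every derivative of the function $F$ in Lemma 14 is bounded uniformly in $\lambda_0$. Hence $\|\pi\|_q\le C$, and Theorem 5 applies with $\ell\le C\ln n$.

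By (11) and $\Omega\lesssim n$, the conditional error of this filter is at most $C\ell^C(n^2W+n\sigma^2)$. So $E^c$ contributes at most $C\ell^Cn^{-8}(\mathcal M_2+\sigma^2)$. Finally, $\lambda_1\ge a_0$, so $n\mathcal B(\lambda)$ is bounded below. All the additive terms are therefore absorbed in $Cd^{-c}\mathcal B(\lambda)$. ∎

## Appendix C. Proof of Theorem 7

Here asymptotic notation has its usual meaning. Put $\delta=d^{-(s+1)/(s+2)}$. Let $x=(\sqrt\delta\,\xi,\sqrt{1-\delta}\,\vartheta)$, where $\xi$ is a uniform sign and $\vartheta$ is independent and uniform on $\mathbb S^{d-1}$.

**The spectrum.** By symmetry, $L$ is scalar on each space of spherical harmonics in $\vartheta$, and on its product with $\xi$. Apart from the spans of $1$ and $\xi$, these spaces have dimension at least $d$. Their eigenvalues are therefore at most $1/d$.

Compare $k$ with the kernel $a_0+a_1\langle x,\tilde x\rangle$. The eigenvalue of $1$ is at least $a_0$, and that of each coordinate of $\vartheta$ is at least $a_1(1-\delta)/d$. The eigenvalue $\beta$ of $\xi$ is at least $a_1\delta$. With $t=\langle\vartheta,\tilde\vartheta\rangle$,

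$$\beta=\tfrac12\mathbb E\big[\Phi((1-\delta)t+\delta)-\Phi((1-\delta)t-\delta)\big]\le C\delta+\mathbb P(|t|>1/4)=O(\delta).$$

Thus $\beta\asymp\delta$, $n\beta\gtrsim d^{1/3}$, and

$$\frac{\mathcal N_2(\beta)}n\asymp\frac1{nd\beta^2}\asymp\beta^s\asymp n^{-1+1/(s+2)}.$$

**Gradient flow and KRR.** If $\lambda\ge\beta$, take $f=R\beta^{s/2}\xi$. The bias term of $\mathsf S(g)$ is at least $e^{-2}R^2\beta^s$, and $\mathcal M_2\le R^2\beta^s$. Proposition 4 with $\sigma=0$ shows that the true squared bias is $\Omega(\beta^s)$.

If $\lambda\le\beta$, then $g(t)\ge1/(t+\beta)$. The variance $\frac{\sigma^2}n\mathbb E\operatorname{tr}(T\hat Tg(\hat T)^2)$ is therefore at least that of KRR with parameter $\beta$. By Proposition 4 with $f=0$, it is $\Omega(\beta^s)$.

**The smooth cut-off.** Take $\lambda=\beta$. For large $d$ and every $f$ in the ball, $\mathsf S(g)\le2\sigma^2/n+R^2d^{-s}$. Since $s\ge1$, we have $\mathcal B(\beta)=O(\beta)$. Proposition 4 gives $\mathcal E(g)=O(1/n)$. ∎

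## Appendix D. Auxiliary results

We use the operator Bernstein inequality (Fischer and Steinwart, 2020, Theorem 27; see also Zhang et al., 2024, Appendix D). Let $Z_1,\dots,Z_m$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le B$ and $\mathbb EZ_i^2\preceq V$, where $V$ is trace class. Then, with probability at least $1-\delta$ and for an absolute constant $C$,

$$\Big\|\frac1m\sum_iZ_i\Big\|\le C\Big(\frac{B\beta}m+\sqrt{\frac{\|V\|\beta}m}\Big),\qquad\beta=\ln\frac{C\operatorname{tr}V}{\delta\|V\|}.$$

**Lemma 13.** *For every $p$ there is $C_p$ such that $\mathbb P(\Omega>C_p\ell\mid x_j)\le n^{-p}$. Consequently (10) holds.*

*Proof.* Let $t=\max(\lambda,C_p'\ln n/n)$ and $Z_i=T_t^{-1/2}(k_{x_i}\otimes k_{x_i}-T)T_t^{-1/2}$. Take $B=1/t$ and $V=t^{-1}(TT_t^{-1}+\Pi)$, where $\Pi$ is any rank-one orthogonal projection. Then $\|V\|\le2/t$ and $\operatorname{tr}V/\|V\|\le1+n$.

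Apply the inequality to the sample without $I\cup\{j\}$, and take a union bound over $I$. For large $C_p'$, all these averages have norm at most $1/2$ with probability at least $1-n^{-p}$. This event does not involve $x_j$. At least $n/2$ points remain, and $x_j$ adds at most $1/n$ to $\hat T^I$. Hence

$$\tfrac14T_t\preceq\hat T^I+t\preceq3T_t,$$

and so $\Omega\le4t/\lambda\le C_p\ell$.

We always have $\Omega\le1+1/\lambda\lesssim n$. To obtain (10), split on the event above with exponent $2p+1$. On its complement, condition on $x_j$ in the term $|h(x_j)|^2$ of $W_h$. ∎

**Lemma 14.** *Suppose that $g$ is continuous on $[0,\infty)$ and $1-tg(t)=vF(v)$, where $v=\lambda/(t+\lambda)$ and $F\in C^\infty[0,1]$. For every $q$, there is a representation (1) with $\|\pi\|_q\le C_q\|F\|_{C^N}$, where $N$ depends only on $q$.*

*Proof.* Extend $F$ to a compactly supported function. The Helffer–Sjöstrand formula (Davies, 1995, Section 2.2) gives $F(v)=\int(\xi-v)^{-1}\varphi(\xi)\,d^2\xi$. Here $\varphi$ is supported in $|\xi|\le3$ and satisfies $|\varphi(\xi)|\le C_N\|F\|_{C^N}|\operatorname{Im}\xi|^{N-1}$.

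Put $z=\lambda(\xi-1)/\xi$. Then

$$\frac v{\xi-v}=\frac1{\xi-1}\cdot\frac z{t+z},\qquad\omega(z)\le\frac C{|\operatorname{Im}\xi|^2}.$$

Let $\pi$ be the image of $\varphi(\xi)\,d^2\xi/(\xi-1)$ under $\xi\mapsto z$. Then $1-tg(t)=\int\frac z{t+z}\pi(dz)$. Setting $t=0$ shows that $\pi$ has mass one, and (1) follows. The norm bound holds once $N\ge2q+2$. ∎
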